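# Leaf Size and the Consistency of Cautious Classification with Generative Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** When features are missing not at random, a generative forest can discard a class only if another class beats it under every completion. We ask whether this rule, applied to a learned forest, approaches the rule given by the true distribution. For centered forests on three or more features, we give a necessary and sufficient condition on the leaf size and the number of trees. With $n$ training instances and enough trees, the critical leaf size is $\sqrt{\log n}$, well below the $\log n$ needed by a single tree. Smaller leaves make the rule return every class, even though marginalization remains consistent. At the critical scale, the robustness index is underestimated by an explicit amount that does not depend on the data distribution. We also show that the threshold disappears if each tree draws its own splitting probabilities.

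**Keywords:** generative random forests · conservative inference rule · missing data · uniform consistency.

## 1 Introduction

This work determines how deep a centered generative forest can be grown before its cautious classifications stop reflecting the distribution of the data.

Generative Random Forests (GeFs) equip a random forest with a joint distribution of features and class [6]. They handle missing features by marginalization, which is justified when values are missing at random. For values missing not at random, Villanueva Llerena, Mauá and Antonucci [16] combined GeFs with the conservative inference rule [18]. Their robustness index $\delta$ is the smallest margin between two classes over all completions of an instance, and they studied how to compute it in a given circuit.

In practice the circuit is learned, and a minimum over completions seeks out its estimation errors. An instance may be declared non-robust because its missing values matter, or because one completion lands next to a few unrepresentative training instances. Does the second effect vanish as data accumulate? The consistency theorem of Correia, Peharz and de Campos [6] cannot tell us, since it controls an integrated error and $\delta$ depends on a worst case.

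The worst-case guarantees that we know of need large leaves. The concentration bounds of Wager and Walther [17] require leaves much larger than $\log n$. Closest to our setting, Neumeyer, Rabe and Trabs [14] prove uniform convergence of centered regression forests, and Bladt and Lemvig [3] do so for honest trees, both with leaf sizes growing as a power of $n$. For classical kernel density estimators, uniform consistency breaks down at $\log n$ points per window [8], as in the Erdős–Rényi law [9]. On the other hand, averaging trees reduces the variance at a fixed point by a power of $\log n$ [2, 10, 11], and can give mean-square consistency with bounded leaves [1]. A Gaussian approximation with that variance would suggest that, with three or more features, any growing leaf size suffices.

We show that the threshold lies between these two predictions. For centered forests, a standard model in random forest theory [2, 10, 15], we locate it for every growing number of trees, and for large forests we obtain the exact asymptotic bias of $\delta$. The same results characterize the uniform consistency of the forest as a density estimator. We then give a randomization under which every growing leaf size does suffice.

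## 2 Centered Generative Forests

The class $Y$ takes finitely many values, at least two, and the feature vector $\mathbf X$ takes values in $[0,1)^d$, with $d\ge3$ fixed. We assume that the joint density $p(y,\mathbf x)$ extends continuously to the closed cube, with $p(y,\mathbf x)\ge b>0$ and $\sum_y p(y,\mathbf x)\le\bar b$. The training set consists of $n$ independent complete instances $(\mathbf X_i,Y_i)$.

Fix a probability vector $\pi$ on the features, with positive entries. In a *centered tree* of depth $L$, each node independently selects feature $j$ with probability $\pi_j$ and halves its cell along that feature. A centered forest has $T$ such trees, independent of each other and of the data. The *leaf size* $k=n2^{-L}$ is the average number of instances per leaf. Unless stated otherwise,

$$L\to\infty,\qquad k\to\infty,\qquad T\to\infty$$

as $n\to\infty$, possibly along a subsequence. Note that $L\sim\log_2 n$ whenever $k=n^{o(1)}$. We write *whp* for "with probability tending to one". The letters $C$ and $c$ denote positive constants that do not depend on $n$, and inequalities are meant for large $n$.

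For $\mathbf a\in\{0,\dots,L\}^d$, let $Q_{\mathbf a}(\mathbf x)$ be the box of points whose $j$th coordinate has the same first $a_j$ binary digits as $x_j$, for every $j$. Its volume is $2^{-|\mathbf a|}$, where $|\mathbf a|=\sum_ja_j$. The leaf of tree $t$ containing $\mathbf x$ is $Q_{\mathbf N_t(\mathbf x)}(\mathbf x)$, where the *shape* $\mathbf N_t(\mathbf x)$ counts the splits on each feature along the path. For fixed $\mathbf x$, the $T$ shapes are independent and multinomial with parameters $(L,\pi)$.

As in [6, Theorem 2], we use maximum likelihood weights and class-factorized leaves with uniform feature densities. As in [16], the GeF is the mixture of its trees, here with equal weights. Its density is

$$\mathtt M(y,\mathbf x)=\frac1k\sum_{i=1}^n[\![Y_i=y]\!]\,K_{\mathbf x}(\mathbf X_i),\tag{1}$$

where the forest kernel $K_{\mathbf x}(\mathbf z)$ is the fraction of trees in which $\mathbf x$ and $\mathbf z$ share a leaf [15]. The model reads only $L$ digits of each feature. It is thus, up to a constant factor, a probabilistic circuit over finite-valued variables, and a union bound over all $\mathbf x$ costs a factor $2^{dL}$.

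Given the trees, $\mathtt M(y,\mathbf x)$ has variance at most $\bar b/k$, and the leaves at a fixed point shrink in probability. Hence $\sup_{\mathbf x}\mathbb E|\mathtt M(y,\mathbf x)-p(y,\mathbf x)|\to0$. Classification with complete data and classification by marginalization are therefore consistent, however slowly $k$ grows.

## 3 Consistency of Conservative Inference

Let $U$ be a nonempty set of missing features and $\mathbf o$ the value of the others. For distinct classes $y'$ and $y''$, the robustness index of [16] is

$$\delta_{\mathtt M,\mathbf o}(y',y'')=\min_{\mathbf u}\,[\mathtt M(y',\mathbf o,\mathbf u)-\mathtt M(y'',\mathbf o,\mathbf u)].\tag{2}$$

Class $y'$ *dominates* $y''$ if the index is positive, and the conservative rule returns the non-dominated classes. Define $\delta_{p,\mathbf o}$ in the same way from $p$, with an infimum. We fix $U,\mathbf o,y',y''$ and abbreviate the two indices to $\delta_{\mathtt M}$ and $\delta_p$.

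The benefit of averaging is measured by

$$H=\min\{\sqrt L,\ R\ln(1+R)\},\qquad\text{where}\quad R=1+\frac{T\ln L}{L}.\tag{3}$$

**Theorem 1.** *For a centered GeF, $\delta_{\mathtt M}\to\delta_p$ in probability if and only if $kH/L\to\infty$. More precisely:*

1. *If $kH/L\to\infty$, then $\sup_{y,\mathbf x}|\mathtt M(y,\mathbf x)-p(y,\mathbf x)|\to0$ in probability.*
2. *If $kH/L$ is bounded, then $\delta_{\mathtt M}\le\delta_p-s$ whp, for some $s>0$ that depends only on that bound and on $d$, $\pi$ and $b$.*
3. *If $kH/L\to0$, then $\delta_{\mathtt M}\to-\infty$ in probability, and whp the conservative rule returns every class.*

We prove this theorem and the next after the conclusion.

In the first case, the forest whp returns the same set as the true distribution, provided that no true index between distinct classes is zero. In the second case, the returned set is wrong for some distributions: take two classes with constant densities that differ by less than $s$. Table 1 evaluates the threshold. A forest of $O(L/\ln L)$ trees still needs logarithmic leaves, because some completions fall in exactly the same cell in a constant fraction of the trees.

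**Table 1.** Order of the critical leaf size $L/H$.

| Number of trees $T$ | Critical leaf size |
|---|---|
| $O(L/\ln L)$ | $L$ |
| $L$ | $L/(\ln L\,\ln\ln L)$ |
| $L^\alpha$, with $1<\alpha<3/2$ | $L^{2-\alpha}/\ln^2L$ |
| $\Omega(L^{3/2}/\ln^2L)$ | $\sqrt L$ |

For large forests we can identify the leading term of the error. Let $\mathbf G$ be a centered Gaussian vector with covariance $\operatorname{diag}(\pi)-\pi\pi^{\top}$, and let $\Phi(\mathbf v)=\Pr(\mathbf G\le\mathbf v)$, with vectors compared coordinatewise. Define

$$\kappa=\sup_{\mathbf v:\ \sum_jv_j>0}\frac{\Phi(\mathbf v)}{\sum_jv_j},\qquad\pi_U=\sum_{j\in U}\pi_j.\tag{4}$$

Thus $\pi_U$ is the probability that a node splits on a missing feature.

**Theorem 2.** *If $T\ln^2L/L^{3/2}\to\infty$, then*

$$\delta_{\mathtt M}=\delta_p-\big(\kappa\,\pi_U+o_P(1)\big)\frac{\sqrt L}{k}+o_P(1).\tag{5}$$

*Moreover, $\sup_{\mathbf x}|\mathtt M(y,\mathbf x)-p(y,\mathbf x)|=(\kappa+o_P(1))\sqrt L/k+o_P(1)$ for every class $y$.*

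Suppose that $k/\sqrt L\to c\in(0,\infty)$. Apart from ties, the test $\delta_{\mathtt M}>0$ then agrees whp with the test $\delta_p>\kappa\pi_U/c$. Since this shift does not involve $p$, it can be removed: the corrected index $\delta_{\mathtt M}+\kappa\pi_U\sqrt L/k$ is consistent at this scale.

For uniform $\pi$, the function $\Phi$ is symmetric and log-concave, so the supremum in (4) can be restricted to the diagonal. With independent standard normal variables $Z_j$ and their average $\bar Z$, this gives

$$\kappa=\sup_{t>0}\frac{\Pr(\max_jZ_j-\bar Z\le t)}{t\sqrt d},$$

which is about $0.39$ for $d=3$. For example, take three uniform features, one of them missing, and a binary class independent of them with $\Pr(Y=1)=0.6$. The missing value is irrelevant, and $\delta_{p,\mathbf o}(1,0)=0.2$. Yet a large forest with $k\sim c\sqrt L$ returns both classes whp when $c<5\kappa/3\approx0.65$. Above that value it returns only class 1.

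These results concern the exact index, which can be found with at most $n^{|U|}$ evaluations of the model. For non-deterministic circuits, [16] suggests a heuristic that takes a minimum over the children of each sum node. At the root of a forest, this certifies dominance only if every tree does. Lemma 6 below shows that a single tree whp certifies nothing when $k=o(L)$. So, in large forests with $\sqrt L\ll k\ll L$, the exact rule is consistent while the tree-by-tree rule returns every class.

## 4 Forests with Diverse Trees

The factor $\sqrt L$ in (3) is the spread of the multinomial shapes, which suggests spreading the shapes further. Call a forest *diversified* if each tree first draws its own vector $\pi$ uniformly from the simplex. Tree-specific random feature weights have been used before to diversify ensembles [13]. We analyze their effect with three estimates, all valid for both centered and diversified forests.

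Let $\sigma(y')=1$, $\sigma(y'')=-1$ and $\sigma=0$ otherwise, and put

$$D(\mathbf x)=\sum_y\sigma(y)p(y,\mathbf x),\qquad\hat D(\mathbf x)=\sum_y\sigma(y)\mathtt M(y,\mathbf x),\qquad\bar D(\mathbf x)=2^L\!\int K_{\mathbf x}D.$$

Then $\bar D$ is the mean of $\hat D$ given the trees. Our arguments use only that $|\sigma|\le1$ and $\sigma(y'')=-1$. They therefore also cover a single class density, by taking $\sigma=-[\![Y=y'']\!]$.

**Randomness of the sample.** Condition on the trees. Let $0\le K\le K_{\mathbf x}$ be a function that they determine, and let $S=k^{-1}\sum_i\sigma(Y_i)K(\mathbf X_i)$. For $\theta>0$, define

$$I_{\mathbf x}(\theta)=2^L\int K_{\mathbf x}^2\,e^{\theta K_{\mathbf x}}.$$

The inequality $e^v\le1+v+v^2e^{|v|}$ gives $\ln\mathbb E\,e^{\pm\theta k(S-\mathbb ES)}\le k\bar b\,\theta^2I_{\mathbf x}(\theta)$. By Markov's inequality,

$$\Pr(|S-\mathbb ES|\ge s)\le2\exp\!\big(-k\theta\,[s-\bar b\,\theta I_{\mathbf x}(\theta)]\big).\tag{6}$$

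**Geometry of the leaves.** Given $\mathbf x$, let $a_j(\mathbf z)$ be the number of leading digits shared by $z_j$ and $x_j$, capped at $L$. Then $K_{\mathbf x}(\mathbf z)=K_{\mathbf x}[\mathbf a(\mathbf z)]$, where $K_{\mathbf x}[\mathbf a]$ is the fraction of trees with $\mathbf N_t(\mathbf x)\le\mathbf a$. We write $r=|\mathbf a|-L$ and consider only $r\ge0$, as the kernel vanishes otherwise. At most $(r+1)^{d-1}$ vectors $\mathbf a$ with a given $r$ lie above a given shape. Hence, for any leaf $Q$ containing $\mathbf x$ and any $f\ge0$,

$$2^L\int_Qf(r(\mathbf z))\,d\mathbf z\le\sum_{r\ge0}(r+1)^{d-1}2^{-r}f(r).\tag{7}$$

**Randomness of the trees.** For $Z\sim\mathrm{Bin}(m,q)$ and $\lambda,g>0$, the Bernstein and Chernoff inequalities [4] give

$$\Pr\big(Z\ge mq+\sqrt{2mq\lambda}+\lambda\big)\le e^{-\lambda},\qquad\Pr(Z\ge g)\le(emq/g)^g.\tag{8}$$

Fix a collection of sets $\mathcal A$ of shapes, of size polynomial in $L$. Apply the first inequality with $\lambda=2dL$ and take a union bound. Whp, for all $\mathbf x$, all these sets and all $\varepsilon\in(0,1]$,

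$$\frac{\#\{t:\mathbf N_t(\mathbf x)\in\mathcal A\}}{T}\le(1+\varepsilon)\Pr(\mathbf N\in\mathcal A)+\frac{3dL}{\varepsilon T},\tag{9}$$

where $\mathbf N$ is the shape of one tree at a fixed point.

Now consider a diversified forest with $T\ge L^2$. Integrating the multinomial law over the simplex shows that $\mathbf N$ is uniform on the $\binom{L+d-1}{d-1}$ possible shapes. Therefore

$$\Pr(\mathbf N\le\mathbf a)\le\frac{C(r+1)}{L},\qquad\Pr\big(\min_jN_j\le\log_2L\big)\le\frac{C\ln L}{L}.$$

By (9), whp the corresponding fractions of trees obey the same bounds at every $\mathbf x$, with a larger constant.

The second bound says that all but a fraction $C\ln L/L$ of the leaves at $\mathbf x$ have sides at most $1/L$. Thus $\sup|\bar D-D|\to0$, at rate $\ln L/L$ if $p$ is Lipschitz. For $\theta=L/\sqrt k$, the first bound gives $\theta K_{\mathbf x}\le(r+1)/2$ and $K_{\mathbf x}^2\le C(r+1)K_{\mathbf x}/L$. As $e^{1/2}<2$, Equation (7) yields $I_{\mathbf x}(\theta)\le C/L$. With $s$ a large enough multiple of $k^{-1/2}$, the right side of (6) is at most $2e^{-dL}$. A union bound over $\mathbf x$ completes the proof of the following theorem.

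**Theorem 3.** *For a diversified GeF with $T\ge L^2$, we have $\delta_{\mathtt M}-\delta_p\to0$ in probability, uniformly over $U$ and $\mathbf o$, however slowly $k$ grows. If $p$ is Lipschitz, the error is $O_P(k^{-1/2}+\ln L/L)$.*

## 5 Conclusion

We characterized when the robustness index of a centered GeF is consistent. Large forests need leaves of size $\omega(\sqrt{\log n})$, and at the critical scale their excess caution has a known size that can be corrected. Tree-specific splitting probabilities remove the threshold, although our bound on their approximation error decays only logarithmically in $n$. The results are asymptotic and concern splits chosen independently of the data. We leave open the case of two features, and the thresholds for greedy splits such as those of Breiman's algorithm [5].

## Proofs of Theorems 1 and 2

The forest is centered throughout. Write $P_L(\mathbf a)=\Pr(\mathbf N\le\mathbf a)$.

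### Shapes

**Lemma 1.** *We have $0<\kappa<\infty$ and, uniformly in $\mathbf a$,*

$$P_L(\mathbf a)\le\frac{C(r+1)^2}{L},\qquad P_L(\mathbf a)\le(\kappa+o(1))\frac{r+1}{\sqrt L}.$$

*Proof.* The entries of $\mathbf G$ sum to zero, so $\mathbf G\le\mathbf v$ confines $G_1$ to an interval of length $\sum_jv_j$. Since $G_1$ has a bounded density, $\kappa<\infty$, and $\Phi(\mathbf v)=0$ when $\sum_jv_j=0$. Taking $\mathbf v$ large shows that $\kappa>0$.

Similarly, $\mathbf N\le\mathbf a$ forces $a_j-r\le N_j\le a_j$. As $d\ge3$, the pair $(N_1,N_2)$ is a nondegenerate trinomial, whose point probabilities are at most $C/L$ by the local limit theorem. This gives the first bound.

Since $\Phi$ is continuous, the central limit theorem gives

$$e_L:=\sup_{\mathbf a}\big|P_L(\mathbf a)-\Phi\big((\mathbf a-L\pi)/\sqrt L\big)\big|\to0.$$

If $r+1\le\sqrt{e_LL}$, the first bound implies the second. Otherwise $P_L(\mathbf a)\le\kappa r/\sqrt L+e_L\le(\kappa+\sqrt{e_L})(r+1)/\sqrt L$. □

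The next lemma limits how far the choice of $\mathbf x$ can make the shapes cluster.

**Lemma 2.** *There is a constant $C_1$ such that, whp, every $\mathbf x$ has a set $\mathcal B_{\mathbf x}$ of at most $C_1T/R$ trees with*

$$\#\{t\notin\mathcal B_{\mathbf x}:\mathbf N_t(\mathbf x)\le\mathbf a\}\le T(r+1)^2L^{-3/4}\quad\text{for all }\mathbf a.$$

*Proof.* If $T\le L/\ln L$, then $R\le2$ and we can take all the trees. Assume that $T>L/\ln L$, so that $L/\ln L\le2T/R$.

Fix $\mathbf x$ and start with an empty set. While some $\mathbf a$ violates the inequality, add all remaining trees with $\mathbf N_t(\mathbf x)\le\mathbf a$. This produces vectors $\mathbf a_1,\dots,\mathbf a_m$ and disjoint groups of trees, of sizes

$$g_i>T(r_i+1)^2L^{-3/4}\ge L^{1/4}/\ln L.$$

For a prescribed sequence $(\mathbf a_i,g_i)$, independence and Lemma 1 bound the probability that such groups exist by

$$\prod_i\binom T{g_i}P_L(\mathbf a_i)^{g_i}\le\prod_i\big(CL^{-1/4}\big)^{g_i}\le L^{-\sum_ig_i/5}.$$

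Also, $(L+1)^d\sum_{g\ge L^{1/4}/\ln L}L^{-g/10}\le1/2$. Summing over all sequences with $\sum_ig_i\ge J$ gives

$$\Pr(|\mathcal B_{\mathbf x}|\ge J)\le L^{-J/10}\sum_{m\ge1}2^{-m}=L^{-J/10}.$$

For $J=10dL/\ln L$ this equals $e^{-dL}$, and a union bound over $\mathbf x$ finishes the proof. □

Put $\bar R=\min\{R,\sqrt L\}$ and $\eta=1/(4C_1)$.

**Lemma 3.** *Fix $0<\tau<\ln2/\kappa$. Whp, $I_{\mathbf x}(\theta)\le C\bar R^{-5/4}$ for all $\mathbf x$ and all*

$$0<\theta\le\min\{\tau\sqrt L,\ \eta\bar R\ln(1+\bar R)\}.$$

*Proof.* Write $K_{\mathbf x}=K'+K''$, where $K''$ is the contribution of the trees in $\mathcal B_{\mathbf x}$. By Lemma 2, $K'\le(r+1)^2L^{-3/4}$ and $K''\le C_1/\bar R$. Fix $\gamma\in(\tau\kappa,\ln2)$. We claim that

$$\theta K_{\mathbf x}\le\gamma(r+1)+\tfrac14\ln(1+\bar R).\tag{10}$$

If $r+1\le L^{1/5}$, this follows from $\theta K'\le\tau L^{-1/20}(r+1)$ and $\theta K''\le\frac14\ln(1+\bar R)$.

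Suppose that $r+1>L^{1/5}$. If $T\le L/\ln L$, then $\theta$ is bounded and (10) follows from $K_{\mathbf x}\le1$. Otherwise $L/T\le2\ln L/R$, so $\theta L/T\le C\ln^2L=o(r+1)$. Equation (9) and Lemma 1 then give

$$\theta K_{\mathbf x}\le\big((1+\varepsilon)\tau\kappa+o(1)\big)(r+1),$$

and a small fixed $\varepsilon$ proves the claim.

Next,

$$K_{\mathbf x}^2\le2(r+1)^2L^{-3/4}K'+2(C_1/\bar R)K''.$$

The functions $TK'$ and $TK''$ are sums of at most $T$ and $C_1T/\bar R$ leaf indicators, respectively. Since $e^\gamma<2$, Equations (7) and (10) yield

$$I_{\mathbf x}(\theta)\le C(1+\bar R)^{1/4}\big(L^{-3/4}+\bar R^{-2}\big).$$

It remains to note that $L^{-3/4}\le\bar R^{-3/2}$. □

### Reduction to the sampling error

Call a tree *flat* at $\mathbf x$ if $N_{t,j}(\mathbf x)<L\pi_j/2$ for some $j$. By Hoeffding's inequality, this has probability at most $de^{-cL}$. For fixed $\varepsilon>0$, Equation (8) and $T\to\infty$ show that the probability of at least $\varepsilon T$ flat trees at $\mathbf x$ is $o(2^{-dL})$. The leaves of the other trees have vanishing diameter, so

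$$\sup_{\mathbf x}|\bar D(\mathbf x)-D(\mathbf x)|=o_P(1).\tag{11}$$

Let $F$ be the set of completions $(\mathbf o,\mathbf u)$. Choose a deterministic $\mathbf x^\circ\in F$ with $D(\mathbf x^\circ)\le\inf_FD+1/L$. Let $F^\circ$ consist of the points of $F$ that share the first $\ell_0=\lceil\sqrt L\rceil$ digits of each coordinate with $\mathbf x^\circ$. Define

$$W=\max_F|\hat D-\bar D|,\qquad\Delta=\max_{F^\circ}(\bar D-\hat D).$$

Then $\Delta\le W$. By (11) and uniform continuity,

$$\delta_p-W-o_P(1)\le\delta_{\mathtt M}\le\delta_p-\Delta+o_P(1).\tag{12}$$

### Misleading completions

We bound $\Delta$ from below by finding a cluster of class $y''$ among many disjoint boxes, in the spirit of [9].

**Lemma 4.** *Fix $\beta\in(0,b]$, and let $m,r,w,g$ be deterministic sequences, with $g$ an integer in $[1,n]$. Suppose that, whp, the trees determine points $\mathbf x_1,\dots,\mathbf x_m\in F^\circ$ and disjoint boxes $A_1,\dots,A_m$ of volume $2^{-L-r}$, with $K_{\mathbf x_i}\ge w$ on $A_i$. Put $\mu=\beta k2^{-r}$. If*

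$$\ln m-g\ln(g/\mu)-2\mu\to\infty,\tag{13}$$

*then $\Delta\ge wg/k-\beta-o_P(1)$.*

*Proof.* Condition on the trees, and note that $\beta\le b\le1/2$. Independently mark each training instance of class $y''$, with probability $\beta/p(y'',\mathbf z)$ if it lies at $\mathbf z$. Each of the $n$ instances is then marked with overall probability $\beta$, and marked instances are uniform on the cube.

The number $Z_i$ of marked instances in $A_i$ is $\mathrm{Bin}(n,\mu/n)$. Hence

$$\Pr(Z_i\ge g)\ge\binom ng\Big(\frac\mu n\Big)^g\Big(1-\frac\mu n\Big)^n\ge\Big(\frac\mu g\Big)^ge^{-2\mu}.$$

Mallows' inequality for multinomial counts [12] states that $\Pr(Z_i<g\text{ for all }i)\le\prod_i\Pr(Z_i<g)$. By (13), whp some $Z_i$ is at least $g$. Take the first such $i$. The marked instances contribute at most $-wg/k$ to $\hat D(\mathbf x_i)$.

Now condition also on which instances are marked and where they lie. This fixes $i$. The $n'$ unmarked instances are independent with density $(p-\beta[\![Y=y'']\!])/(1-\beta)$. Their contribution to $\hat D(\mathbf x_i)$ has variance at most $2\bar b/k$ and mean

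$$\frac{n'}{(1-\beta)n}\big(\bar D(\mathbf x_i)+\beta\big)=\bar D(\mathbf x_i)+\beta+o_P(1).$$

Chebyshev's inequality concludes the proof. □

The first application uses small boxes that lie inside the leaves of many trees.

**Lemma 5.** *For every $\varepsilon>0$, whp $\Delta\ge(1-\varepsilon)\kappa\pi_U\sqrt L/k-\varepsilon$.*

*Proof.* Along a subsequence with $k>L$, we have $\sqrt L/k\to0$, and Chebyshev's inequality at $\mathbf x^\circ$ suffices. We may therefore assume that $k\le L$.

Fix a small $\zeta>0$ and a vector $\mathbf v$ with $\lambda=\sum_jv_j>0$ and $\Phi(\mathbf v)\ge(1-\zeta)\kappa\lambda$. Set $a_j=\lceil L\pi_j+v_j\sqrt L\rceil$. Then $r=(\lambda+o(1))\sqrt L$ and $P_L(\mathbf a)\to\Phi(\mathbf v)$.

The set $F^\circ$ meets $2^{\sum_{j\in U}(a_j-\ell_0)}=2^{(\pi_U+o(1))L}$ disjoint boxes $Q_{\mathbf a}$. Choose a deterministic point of $F^\circ$ in each. Since $T\to\infty$, each chosen point satisfies

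$$K_{\mathbf x}[\mathbf a]\ge w:=(1-\zeta)\Phi(\mathbf v)$$

with the same probability $1-o(1)$. By Markov's inequality, whp at least half of them do. For those points, $K_{\mathbf x}\ge w$ on $Q_{\mathbf a}(\mathbf x)$.

Apply Lemma 4 with $m=2^{(\pi_U+o(1))L}$, $\beta=\min\{b,\varepsilon/2\}$ and $g=\lfloor(1-\zeta)\pi_U\sqrt L/\lambda\rfloor$. Condition (13) holds because $\mu\to0$ and

$$g\ln(g/\mu)\le gr\ln2+g\ln(g/\beta)=(1-\zeta+o(1))\,\pi_UL\ln2.$$

Finally, $wg\ge((1-\zeta)^3-o(1))\kappa\pi_U\sqrt L$, which suffices for small $\zeta$. □

The second application uses completions at which many trees have identical leaves. It does not need $T\to\infty$.

**Lemma 6.** *There is $c_0>0$, depending only on $d$ and $\pi$, with the following property for any $T\ge1$. If $s>0$ is fixed and*

$$s\ln(2+s/b)\,kR\ln(1+R)\le c_0L,$$

*then $\Delta\ge s-o_P(1)$.*

*Proof.* All constants here depend only on $d$ and $\pi$. Say that feature 1 is missing, and let $\ell=\lfloor L\min_j\pi_j/4\rfloor$. Varying digits $\ell_0+1,\dots,\ell$ of the first coordinate of $\mathbf x^\circ$ gives $m_0=2^{\ell-\ell_0}$ points of $F^\circ$. Let $J=\min\{T,\lfloor c_1L/\ln L\rfloor\}$, with $c_1$ chosen below, and let $L'=\lfloor L/2\rfloor$ and $L''=L-L'$.

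Call one of these points *regular* if, in each of the first $J$ trees, its split counts at depth $L'$ are within $\sqrt{L\ln L}$ of $L'\pi$ in every coordinate. By Hoeffding's inequality, a point fails to be regular with probability at most $2dJL^{-4}\to0$. So whp at least half of the points are regular.

The path of a regular point has at least $\ell$ splits on feature 1 by depth $L'$. Distinct regular points thus reach distinct nodes in each of the $J$ trees. Given the first $L'$ levels, their remaining split counts are independent across points and trees.

Fix a shape $\boldsymbol\nu$ with $|\boldsymbol\nu|=L$ and $|\nu_j-L\pi_j|\le1$. To end with this shape, the path of a regular point needs remaining counts $\mathbf f$ that satisfy $|\mathbf f|=L''$ and $|f_j-L''\pi_j|\le2\sqrt{L\ln L}$. By the method of types [7, Theorem 11.1.4] and the inequality $\mathrm{KL}\le\chi^2$, these counts occur with probability at least

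$$(L''+1)^{-d}e^{-L''\,\mathrm{KL}(\mathbf f/L''\,\|\,\pi)}\ge(L+1)^{-d}\exp\Big(-\sum_j\frac{(f_j-L''\pi_j)^2}{L''\pi_j}\Big)\ge L^{-C_2}.$$

Choose $c_1$ so small that $L^{-C_2J}\ge m_0^{-1/2}$. By independence, whp at least $m=\lfloor\sqrt{m_0}/4\rfloor$ points have shape $\boldsymbol\nu$ in all $J$ trees, and $\ln m\ge c_2L$. Their boxes $Q_{\boldsymbol\nu}(\mathbf x)$ are disjoint because $\nu_1\ge\ell$. On each such box, $K_{\mathbf x}\ge J/T\ge w:=c_3/R$, where $c_3=\min\{1,c_1/2\}$.

Apply Lemma 4 with $r=0$, $\beta=\min\{s,b\}$ and $g=\lceil2sk/w\rceil\le3skR/c_3$. The hypothesis gives $g=O(L)$, so $g\le n$. Moreover,

$$g\ln(g/\mu)+2\mu\le C_3\,s\ln(2+s/b)\,kR\ln(1+R).$$

Thus (13) holds with $c_0=c_2/(2C_3)$, and $wg/k-\beta\ge s$. □

For $T=1$ and $k=o(L)$, the lemma applies to every $s$. Since $\delta_{\mathtt M}\le\bar b-\Delta$, this proves the claim about single trees in Section 3.

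### Proof of Theorem 1

Suppose that $kH/L\to\infty$, and fix $s>0$. We have $H\le\sqrt L$ and $H\le\bar R\ln(1+\bar R)$. For a small constant $\xi>0$, Lemma 3 therefore applies to $\theta=\xi H$ and gives $\theta I_{\mathbf x}(\theta)\le C\xi$, with $C$ independent of $\xi$. Choose $\xi$ so that $\bar bC\xi\le s/2$. By (6),

$$\Pr\big(\sup|\hat D-\bar D|\ge s\big)\le o(1)+2^{dL+1}e^{-\xi skH/2}\to0.$$

Together with (11), applied to each class density, this proves the first item. In particular, $\delta_{\mathtt M}\to\delta_p$.

For the other two items, split the sequence according to which term attains the minimum in (3). Where $H=\sqrt L$, use Lemma 5. Where $H=R\ln(1+R)$, use Lemma 6. Its hypothesis holds for a small enough $s$ if $kH/L$ is bounded, and for every $s$ if $kH/L\to0$. Equation (12) then gives both items.

Finally, if $kH/L$ does not tend to infinity, it is bounded along a subsequence, and the second item rules out consistency. □

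### Proof of Theorem 2

In view of (12) and Lemma 5, it suffices for (5) to show that, for every $\varepsilon>0$, whp

$$W\le(1+\varepsilon)\kappa\pi_U\frac{\sqrt L}{k}+\varepsilon.\tag{14}$$

The hypothesis on $T$ implies that $T\ge L^{4/3}$, that $\bar R\ge\sqrt L/\ln L$, and that $\bar R\ln(1+\bar R)/\sqrt L\to\infty$. For any fixed $0<\tau<\ln2/\kappa$, Lemma 3 thus applies to $\theta=\tau\sqrt L$. It gives $\sup_{\mathbf x}\theta I_{\mathbf x}(\theta)\le C\sqrt L\,\bar R^{-5/4}\to0$ whp.

To obtain the exact constant, we reduce the number of completions in the union bound. Let $a^+_j=\lfloor L\pi_j+L^{3/4}\rfloor$, and call a tree *long* at $\mathbf x$ unless $\mathbf N_t(\mathbf x)\le\mathbf a^+$. A tree is long with probability at most $de^{-2\sqrt L}$. By (8), the probability of more than $TL^{-3/4}$ long trees at $\mathbf x$ is at most

$$\exp(-TL^{-1/4})\le\exp(-L^{13/12}).$$

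Whp this happens at no $\mathbf x$.

There are at most $(L+1)^d2^L$ possible leaves, and by (8), whp each contains at most $C(k+L)$ training instances. Deleting the terms of the long trees from $K_{\mathbf x}$ therefore changes $\hat D(\mathbf x)$ and $\bar D(\mathbf x)$ by at most

$$CL^{-3/4}(1+L/k)=o(1)+o(\sqrt L/k).\tag{15}$$

A tree that is not long at $\mathbf x$ has the same leaf throughout $Q_{\mathbf a^+}(\mathbf x)$. Hence the truncated kernel depends on $\mathbf x$ only through that box, and $F$ meets only $2^{(\pi_U+o(1))L}$ such boxes. Apply (6) to each truncated kernel, with a fixed $\zeta>0$ and

$$s=(1+\zeta)\frac{\pi_U\ln2}{\tau}\,\frac{\sqrt L}{k}+\zeta.$$

Each failure probability is at most $2\cdot2^{-(1+\zeta)\pi_UL}$, so their sum tends to zero. Adding (15), and taking $\zeta$ small and $\tau$ close to $\ln2/\kappa$, proves (14).

For the statement about densities, let every feature be missing and take $\sigma=-[\![Y=y]\!]$. Then $\pi_U=1$, and (11) gives $\sup_{\mathbf x}|\mathtt M(y,\mathbf x)-p(y,\mathbf x)|=W+o_P(1)$. The statement follows from (14), Lemma 5 and $\Delta\le W$. □
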